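# Informed Asymmetric Rec-TD: A Short Proof of the Finite-Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric critics use privileged signals that are available only during training. Ebi, Lambrechts, Ernst and Böhm bound the error of such a critic, a recurrent network of width $m$ trained by projected temporal-difference (TD) learning. We give a shorter, self-contained proof. The idea is to pair the TD error with a function of the observable history alone. The tower property then replaces the informed Bellman equation, all approximations form a single mean-square error, and completing one square gives the bound. For max-norm projection, the same argument improves the width term from $m^{-1/2}$ to $m^{-1}$. We also show that the Bellman equation used in the original proof is false in general, and give counterexamples that justify our reading of the printed statement.

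## 1 Introduction

An agent in a partially observable environment acts on its history, but its critic may see more during training. Baisero and Amato [4] showed that a critic conditioned on history and state gives unbiased policy gradients. Ebi et al. [1] extend this to the partial signals of an informed POMDP [5], and later study how to choose the signal [6]. Their main quantitative result, [1, Theorem 4.1], is a finite-time, finite-width bound for recurrent TD learning (Rec-TD).

The only proof of this bound that we know is the original one, which follows Cayci and Eryilmaz [2]. It rests on a regularity lemma with six continuity constants, an approximation lemma for a linearized network, and an informed Bellman equation. It then carries three error terms through a drift argument. Linearization is also the route taken for feedforward critics [7, 8]. Tian et al. [9] avoid it by using gradient splitting, a Dirichlet seminorm and a Hessian bound from [10]. Their result concerns feedforward networks on stationary Markov chains and has width term $\tilde O(m^{-1/2})$.

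Our proof centers on one quantity: the derivative $D_t$ of the history part of the critic in the direction of a fixed comparator. Since $D_t$ does not involve the privileged signal, no Bellman equation is needed. It equals the prediction error up to $O(1/m)$ in mean square, and an elementary identity converts this into the bound. The only estimates of the recurrent dynamics are two scalar recursions. We import no result from [1, 2, 3].

Several ingredients are borrowed, and we rederive what we use. Comparators sampled from a transportation mapping come from [11, 3], differentiation of the recurrence from [3], and near-linearity through small second derivatives from [10]. The projected-gradient inequality is standard in online learning [12] and in TD analysis [13, 14]. Our contribution is the history-only pairing and the completed square.

## 2 Background

### 2.1 Informed POMDP

At time $t$, a hidden state $s_t$ emits a privileged signal $i_t\in\mathbb R^{d_i}$, which emits an observation $o_t$. A fixed policy $\pi$ draws the action $a_t$ given the history $h_t=(o_0,a_0,\dots,o_t)$, and the reward is $r_t$. Write $x_t=(o_t,a_t)$. All norms are Euclidean. We use the assumptions of [1], where the input bounds appear in Lemmas C.1 and C.2.

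**Assumption 2.1 (Sampling and boundedness).** *Each update uses a fresh trajectory, independent of earlier trajectories and of the initialization. Moreover, $|r_t|\le r_{\max}$, $\|x_t\|\le1$ and $\|i_t\|\le1$.*

### 2.2 Informed values and the policy gradient

For $\gamma\in[0,1)$, let $G_t=\sum_{j\ge0}\gamma^jr_{t+j}$ and $Q_t=\mathbb E[G_t\mid h_t,i_t,a_t]$. Let $Y$ be an integrable function of $(h_t,a_t)$ and of randomness independent of the trajectory. Later histories contain $(h_t,a_t)$, so the tower property gives

$$\mathbb E[Q_\tau Y]=\mathbb E[G_\tau Y]\qquad\text{for all }\tau\ge t. \tag{1}$$

This identity already contains the other theorem of [1]. We record it for completeness and claim no novelty for its proof (Appendix A.1).

**Theorem 2.1 (Informed policy gradient).** *Let $S_t=\nabla_\theta\log\pi_\theta(a_t\mid h_t)$, with $\sum_t\gamma^t\mathbb E\|S_t\|<\infty$. Then $\mathbb E\sum_t\gamma^tQ_tS_t$ equals the standard policy gradient $\mathbb E\sum_t\gamma^t\,\mathbb E[G_t\mid h_t,a_t]\,S_t$.*

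## 3 Informed Asymmetric Rec-TD Algorithm

### 3.1 Network architecture

Let $\varrho\in C^2(\mathbb R)$ satisfy $|\varrho|\le\varrho_0$, $|\varrho'|\le\varrho_1$ and $|\varrho''|\le\varrho_2$. A hidden unit with weights $\zeta=(w,u)$ computes

$$f_t(\zeta)=\varrho\big(wf_{t-1}(\zeta)+\langle u,x_t\rangle\big),\qquad f_{-1}=0.$$

The critic has an even number $m$ of units. Put $n=m+d_i$ and $\mathbf f_t=(f_t(\zeta_j))_{j\le m}$, and split the readout as $b=b^F\oplus b^I\in\mathbb R^m\oplus\mathbb R^{d_i}$. With $\xi=(\zeta_1,\dots,\zeta_m,b^F)$ and $\vartheta=(\xi,b^I)$, the output is

$$\Phi_t(\vartheta)=H_t(\xi)+\frac{\langle b^I,i_t\rangle}{\sqrt n},\qquad H_t(\xi)=\frac{\langle b^F,\mathbf f_t\rangle}{\sqrt n}. \tag{2}$$

The *history part* $H_t$ depends on the trajectory only through $(h_t,a_t)$.

The initialization $\vartheta_0$ is symmetric [15, 3]. The triples $(w_{0,j},u_{0,j},b_{0,j})$, $j\le m/2$, are i.i.d. with independent entries, $|w_{0,j}|\le\alpha$, and $u_{0,j}$ standard Gaussian. Unit $j+m/2$ copies unit $j$ with its readout negated, so $H_t(\xi_0)=0$. We assume that each coordinate of $b_0$ has fourth moment at most $3$ and that $\mu:=\mathbb E|b_{0,1}|>0$. Random signs give $\mu=1$, and standard Gaussians give $\mu=\sqrt{2/\pi}$.

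### 3.2 Infinite-width limit

The class $\mathcal F$ of [1] is described by transportation mappings $v=(v_w,v_u,v_b)$. Write $v^F(\zeta)=(v_w(w),v_u(u))$. The recurrent feature of [1] is $\nabla f_t$, unrolled by the chain rule. Thus $\{Q_t\}\in\mathcal F$ means

$$Q_t=\mathbb E_{\mathrm{init}}\Big[\langle v^F(\zeta),\nabla f_t(\zeta)\rangle+n^{-1/2}\langle v_b(b),\mathbf f_t\oplus i_t\rangle\Big].$$

Here the trajectory is held fixed, the recurrent weights have their initial law, and $b$ is a Gaussian vector independent of them. By this independence, only the mean $\mathbb E\,v_b(b)=\beta^F\oplus\beta^I$ matters. With $\lambda=n^{-1/2}\sum_j\beta^F_j$, the condition becomes

$$Q_t=q_t+\frac{\langle\beta^I,i_t\rangle}{\sqrt n},\qquad q_t=\mathbb E_\zeta\big[\langle v^F(\zeta),\nabla f_t(\zeta)\rangle+\lambda f_t(\zeta)\big]. \tag{3}$$

If $\sup\|v_b\|\le\nu_b$, then $\|\beta^I\|\le\nu_b$ and $|\lambda|\le\nu_b\sqrt{m/n}$.

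### 3.3 Recurrent temporal-difference learning

The objective is $\mathcal R_T(\vartheta)=\sum_{t<T}\gamma^t\,\mathbb E(\Phi_t(\vartheta)-Q_t)^2$. On its $k$-th trajectory, Rec-TD computes

$$\delta_t=r_t+\gamma\Phi_{t+1}(\vartheta_k)-\Phi_t(\vartheta_k),\qquad g_k=\sum_{t<T}\gamma^t\delta_t\nabla\Phi_t(\vartheta_k),$$

and sets $\vartheta_{k+1}=\mathrm{Proj}_\Omega(\vartheta_k+\eta g_k)$. The range $t<T$ is the one used in the proof in [1]. For radii $\rho=(\rho_w,\rho_u,\rho_b)$, the set $\Omega$ is given by

$$|w_j-w_{0,j}|\le\frac{\rho_w}{\sqrt m},\qquad\|u_j-u_{0,j}\|\le\frac{\rho_u}{\sqrt m},\qquad b-b_0\in\mathcal B.$$

**Definition 3.1 (Admissible readout set).** *A closed convex set $\mathcal B\subseteq\{\|b\|\le\rho_b\}$ is admissible if it contains $0$ and $\lambda m^{-1/2}(\mathbf 1_m\oplus0)$.*

If $\rho_b\ge\nu_b$, both the max-norm box $[-\rho_b/\sqrt n,\rho_b/\sqrt n]^n$ and the Euclidean ball of radius $\rho_b$ are admissible.

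## 4 Theoretical Analysis of Informed Asymmetric Rec-TD

### 4.1 Finite-time analysis

Let $\kappa=\varrho_1(\alpha+\rho_w/\sqrt m)$, $p_T=\sum_{j<T}\kappa^j$, and $\omega_{t,k}^2=\mathbb E(\Phi_t(\vartheta_k)-Q_t)^2$.

**Theorem 4.1 (Finite-time bound).** *Let $\{Q_t\}\in\mathcal F$ with $\sup|v_w|\le\mu\nu_w$, $\sup\|v_u\|\le\mu\nu_u$ and $\sup\|v_b\|\le\nu_b$. Let $\rho\succeq\nu=(\nu_w,\nu_u,\nu_b)$, and let $\mathcal B$ be admissible. Then, for all $\eta>0$ and $K,T\ge1$,*

$$\mathbb E\Big[\frac1K\sum_{k<K}\mathcal R_T(\vartheta_k)\Big]\le\frac{\|\nu\|^2}{\eta(1-\gamma)K}+\frac{\eta\,C_T^{(1)}}{(1-\gamma)^3}+\frac{C_T^{(2)}}{(1-\gamma)^2\sqrt m}+\frac{\gamma^{T+1}}{(1-\gamma)K}\sum_{k<K}\omega_{T,k}^2. \tag{4}$$

*The constants $C_T^{(1)},C_T^{(2)}$ are polynomials in $p_T,\|\rho\|,\|\nu\|$ whose coefficients depend only on $\varrho_0,\varrho_1,\varrho_2,\alpha,r_{\max},d_i$. If $\mathcal B$ is a product $\mathcal B^F\times\mathcal B^I$, as the max-norm box is, then $\sqrt m$ in (4) can be replaced by $m$.*

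For $\mu=1$ and $\eta=\eta_{td}/\sqrt K$, this is [1, Theorem 4.1], with $\gamma^{T+1}$ in place of $\gamma^T$. Taking also $d_i=0$, $v_b=0$ and $\mathcal B=\{0\}$ gives the first bound of [2, Theorem 6.3], with width term $1/m$. The proof is in Appendix A.2.

### 4.2 Discussion

**The printed statement.** Theorem 4.1 of [1] is not true under every literal reading. Three conventions must be fixed, and Appendix B.1 gives a counterexample for each.

1. *Readout set.* Appendix B.4 of [1] prints a Euclidean ball of radius $\rho_b/\sqrt n$ for its max-norm constraint. Our theorem covers this exact set for every odd activation, such as $\tanh$. Indeed, $f_t$ is then odd in $u$, so $\mathbb E_\zeta f_t=0$ and we may take $\lambda=0$ in (3). For general activations, the bound fails for that ball and holds for the box of the same radius.
2. *Step size.* The step must be $\eta_{td}/\sqrt K$. This is also the substitution that turns the last line of the original proof, [1, Eq. (49)], into its statement.
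3. *Readout law.* In [1], $\mathrm{Unif}(-\alpha,\alpha)$ is evaluated as the two-point law (Definition B.2). Its symmetric initialization therefore has sign readouts, as in [3], and $\mu=1$. Our theorem also covers the Gaussian readouts of [1, Section 3.2], for which the factor $\mu$ is necessary.

**The informed Bellman equation.** Proposition C.1 of [1] asserts that $\mathbb E[r_t+\gamma Q_{t+1}\mid h_t,i_t,a_t]=Q_t$. This can fail even when $\{Q_t\}\in\mathcal F$, because $Q_{t+1}$ does not condition on $i_t$ (Appendix B.2). Using (1) closes this gap in the original proof.

## 5 Conclusion

The Rec-TD bound follows from a Taylor estimate, the variance of a sample mean, the tower property and a completed square. Equations (2) and (3) explain why so little is needed: in this scaling, the privileged signal enters both critic and target only at order $m^{-1/2}$. An analysis in which the signal has an effect of order one must address the failure of the Bellman equation, for example by letting the critic remember past signals.

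## A Proofs

### A.1 Proof of Theorem 2.1

Since $S_t$ is a function of $(h_t,a_t)$, the $t$-th term of either series has expectation $\gamma^t\mathbb E[G_tS_t]$. Both series converge absolutely because $G_t$ is uniformly bounded. ∎

### A.2 Proof of Theorem 4.1

Write $X\lesssim Y$ if $X\le CY$ for a polynomial $C$ of the kind in the theorem. Put $B=1+\|b_0\|/\sqrt n$. Jensen's inequality gives $\mathbb EB^4\le32$. On $\Omega$ we have $\|\vartheta-\vartheta_0\|\le\|\rho\|$ and $\|b\|\lesssim B\sqrt n$.

**Lemma A.1 (Taylor estimate).** *For $t\le T$ and $\vartheta,\vartheta'\in\Omega$, we have $|\Phi_t(\vartheta)|+\|\nabla\Phi_t(\vartheta)\|\lesssim B$ and*

$$\big|H_t(\xi')-H_t(\xi)-\langle\nabla H_t(\xi),\xi'-\xi\rangle\big|\lesssim B/\sqrt m. \tag{5}$$

*Proof.* Consider one unit, for which $\varrho_1|w|\le\kappa$, and let $y_t=wf_{t-1}+\langle u,x_t\rangle$. Differentiating in a unit direction $(\dot w,\dot u)$ gives $\dot f_t=\varrho'(y_t)\dot y_t$ and

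$$\dot y_t=w\dot f_{t-1}+\dot wf_{t-1}+\langle\dot u,x_t\rangle,\qquad\ddot f_t=\varrho'(y_t)\big(w\ddot f_{t-1}+2\dot w\dot f_{t-1}\big)+\varrho''(y_t)\dot y_t^2.$$

All quantities at time $-1$ are zero. The first recursion gives $|\dot y_t|\le\kappa|\dot y_{t-1}|+\varrho_0+1$, so $|\dot y_t|\le L:=(\varrho_0+1)p_{T+1}$. The second gives $|\ddot f_t|\le\kappa|\ddot f_{t-1}|+2\varrho_1^2L+\varrho_2L^2$, so $|\ddot f_t|\le(2\varrho_1^2L+\varrho_2L^2)p_{T+1}$. Since $p_{T+1}=1+\kappa p_T\lesssim1$, both derivatives of $f_t$ are $\lesssim1$.

It follows that

$$n\|\nabla\Phi_t\|^2=\|\mathbf f_t\|^2+\|i_t\|^2+\sum_{j\le m}b_j^2\|\nabla f_t(\zeta_j)\|^2\lesssim nB^2.$$

As $|\Phi_t(\vartheta_0)|\le B$ and $\Omega$ is convex, also $|\Phi_t|\lesssim B$ on $\Omega$.

Finally, traverse the segment from $\xi$ to $\xi'$ in unit time. Each $\zeta_j$ has speed at most $2\|\rho\|/\sqrt m$, so $\|\dot{\mathbf f}_t\|\lesssim1$ and $\|\ddot{\mathbf f}_t\|\lesssim1/\sqrt m$. Since $\|\dot b^F\|\le2\rho_b$,

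$$|\ddot H_t|=n^{-1/2}\big|2\langle\dot b^F,\dot{\mathbf f}_t\rangle+\langle b^F,\ddot{\mathbf f}_t\rangle\big|\lesssim B/\sqrt m.$$

Taylor's theorem gives (5). ∎

Define the comparator $\bar\vartheta=(\bar\xi,b_0^I)$ by

$$\bar\zeta_j=\zeta_{0,j}+\frac{\operatorname{sgn}b_{0,j}}{\mu\sqrt m}\,v^F(\zeta_{0,j}),\qquad\bar b_j=b_{0,j}+\frac{\lambda}{\sqrt m}\qquad(j\le m).$$

The hypotheses give $\bar\vartheta\in\Omega$ and $\|\bar\vartheta-\vartheta_0\|\le\|\nu\|$. Fix $k$, and on the $k$-th trajectory set

$$e_t=Q_t-\Phi_t(\vartheta_k),\qquad D_t=\langle\nabla H_t(\xi_k),\bar\xi-\xi_k\rangle.$$

**Lemma A.2 (Mean-square error).** *For $t<T$, we have $\mathbb E(D_t-e_t)^2\lesssim1/m$.*

*Proof.* Let $\hat q_t=\langle\nabla H_t(\xi_0),\bar\xi-\xi_0\rangle$. By (2) and (3),

$$D_t-e_t=\big(H_t(\xi_k)+D_t-\hat q_t\big)+(\hat q_t-q_t)+\langle b_k^I-\beta^I,i_t\rangle/\sqrt n.$$

The first term is $\lesssim B/\sqrt m$ in absolute value, because (5) puts both $H_t(\xi_k)+D_t$ and $\hat q_t$ that close to $H_t(\bar\xi)$. The last is at most $(\|b_0^I\|+\rho_b+\nu_b)/\sqrt m$ in absolute value. For the middle term, the symmetry of the initialization gives

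$$\hat q_t=\sqrt{\frac mn}\cdot\frac2m\sum_{j\le m/2}X_j,\qquad X_j=\frac{|b_{0,j}|}{\mu}\langle v^F(\zeta_{0,j}),\nabla f_t(\zeta_{0,j})\rangle+\lambda f_t(\zeta_{0,j}).$$

Given the trajectory, the $X_j$ are i.i.d. with mean $q_t$ and second moment $\lesssim1$. Since $1-\sqrt{m/n}\le\sqrt{d_i/n}$, adding variance and squared bias gives $\mathbb E(\hat q_t-q_t)^2\lesssim2/m+d_i/n\lesssim1/m$. ∎

*Proof of Theorem 4.1.* The variable $D_t$ is a function of $(h_t,a_t)$ and of $(\vartheta_0,\vartheta_k)$, and the latter pair is independent of the trajectory. Since $r_t=G_t-\gamma G_{t+1}$, identity (1) with $Y=D_t$ gives

$$\mathbb E[\delta_tD_t]=\mathbb E[(e_t-\gamma e_{t+1})D_t].$$

Now complete the square:

$$2(e_t-\gamma e_{t+1})D_t=e_t^2-\gamma^2e_{t+1}^2-(D_t-e_t)^2+(D_t-\gamma e_{t+1})^2.$$

Drop the last term, take expectations, and sum over $t<T$ with weights $\gamma^t$. Lemma A.2 and $\mathbb E\mathcal R_T(\vartheta_k)=\sum_{t<T}\gamma^t\,\mathbb Ee_t^2$ yield, for some $C\lesssim1$,

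$$2\sum_{t<T}\gamma^t\,\mathbb E[\delta_tD_t]\ge(1-\gamma)\,\mathbb E\mathcal R_T(\vartheta_k)-\gamma^{T+1}\omega_{T,k}^2-\frac{C}{(1-\gamma)m}. \tag{6}$$

Projection onto $\Omega$ does not increase the distance to $\bar\vartheta$, so

$$\|\vartheta_{k+1}-\bar\vartheta\|^2\le\|\vartheta_k-\bar\vartheta\|^2-2\eta\sum_{t<T}\gamma^t\delta_t\Big(D_t+\frac{\langle b_0^I-b_k^I,i_t\rangle}{\sqrt n}\Big)+\eta^2\|g_k\|^2. \tag{7}$$

The fraction in (7) is at most $\rho_b/\sqrt m$ in absolute value. Lemma A.1 gives $|\delta_t|\lesssim B$ and $\|g_k\|\lesssim B^2/(1-\gamma)$. Taking expectations in (7) and inserting (6), we get

$$(1-\gamma)\,\mathbb E\mathcal R_T(\vartheta_k)\le\frac{\mathbb E\|\vartheta_k-\bar\vartheta\|^2-\mathbb E\|\vartheta_{k+1}-\bar\vartheta\|^2}{\eta}+\frac{\eta\,C_T^{(1)}}{(1-\gamma)^2}+\frac{C_T^{(2)}}{(1-\gamma)\sqrt m}+\gamma^{T+1}\omega_{T,k}^2.$$

Summing over $k<K$ and dividing by $(1-\gamma)K$ proves (4).

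If $\mathcal B=\mathcal B^F\times\mathcal B^I$, the projection acts separately on $\xi$ and $b^I$. Then (7) holds with $\xi$ in place of $\vartheta$ and without the fraction. The only width term left is the $1/m$ in (6). ∎

## B Auxiliary Results

The examples below support Section 4.2 and are not used in the proof.

### B.1 Necessity of the conventions

Take $\gamma=0$, $T=1$, $\alpha=0$, $d_i=1$ and $i_t=0$. For fixed $\nu$, $\rho$ and $\eta_{td}$, the bound printed in [1] tends to zero as $K,m\to\infty$. In each example the error does not.

1. *The printed ball.* Let $\varrho=1+\tanh$, $x_t=0$ and $r_t=1$. Then $Q_t=1$ is represented by $v^F=0$ and $v_b=(\sqrt n/m)(\mathbf 1_m\oplus0)$, which has norm at most $2$. Here $\Phi_0=n^{-1/2}\sum_{j\le m}(b_j-b_{0,j})$. On the ball $\|b-b_0\|\le\rho_b/\sqrt n$ we have $|\Phi_0|\le\rho_b/\sqrt n$, so the error tends to $1$.

2. *A step independent of $K$.* Keep this network and input, but let the rewards be independent uniform signs, so that $Q_t=0$. Use the box with $\rho_b=2$, and $\eta=1$. The update is $\Phi_0\leftarrow\Phi_0+(m/n)(r_0-\Phi_0)$. It keeps $|\Phi_0|\le1$, so the projection is inactive. After every update the expected error is at least $(m/n)^2\ge4/9$.

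3. *The factor $\mu$.* Let $\varrho=\tanh$, let $x_t=x$ be a fixed unit vector, and let $r_t=q:=\mathbb E\varrho'(\langle u,x\rangle)>0$ for standard Gaussian $u$. Then $Q_t=q$ is represented by $v_u=x$, $v_w=0$ and $v_b=0$. Applying (5) at $\xi_0$ gives $\mathbb E\Phi_0(\vartheta_k)\le\rho_u\mu q+\rho_b+O(m^{-1/2})$ for all $k$. If $\rho_u<1/\mu$ and $\rho_b$ is small, the error stays bounded away from zero.

### B.2 Failure of the informed Bellman equation

Let $\gamma>0$, and let the state be $(\sigma,\min\{t,2\})$ for a uniform sign $\sigma$ drawn once. There is one action, and the observation is constant. Set $i_0=\sigma$ and $i_t=0$ afterwards. Set $r_0=\gamma\sigma$, $r_1=-\sigma$ and $r_t=0$ afterwards.

Then $G_0=0$ and $Q_t=0$ for every $t$, so $\{Q_t\}\in\mathcal F$. However,

$$\mathbb E[r_0+\gamma Q_1\mid h_0,i_0,a_0]=\gamma\sigma\ne Q_0.$$
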